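# Linearized Estimates of Minimal Perturbations Near Singular Roots of Analytic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a singular root of real analytic equations that is a limit of regular roots, the linearized estimate for the 2-norm distance to the roots is never asymptotically exact. The least possible factor of error is $\sqrt2$ when the Jacobian has corank one, but the factor can be arbitrarily close to $1$ in corank two.

**Key words.** perturbation analysis, singular roots, backward error

**AMS subject classifications.** 90C31, 65H10, 32B20, 41A17

## 1. Introduction

How well can a linearization estimate the distance to the roots of equations once the Jacobian loses rank? Grcar [4] proved that the estimate is asymptotically exact at any root where the Jacobian is onto. This paper finds how much of that accuracy can survive at the other roots. The equations are assumed to be real analytic, the norm is the 2-norm, and the singular root is a limit of roots to which Grcar's theorem applies.

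Under these assumptions asymptotic exactness is always lost. If the rank drops by one, then along some sequence approaching the root the estimate is too small by a limiting factor of at least $\sqrt2$. This constant is best possible. If the rank drops by two, then there is no such constant: two polynomial equations in four variables can keep the estimate everywhere within a factor $1+\epsilon$ of the true distance.

## 2. Approach

### 2.1. Introduction

Suppose $f(0)=0$, and let $Z$ be the set of roots of $f$. Apply the construction of [4] to $F(y,x)=f(x+y)$ at $(y_0,x_0)=(0,0)$. The minimal perturbation and its first linearization are
$$
\mu(x)=\min_{y:\,f(x+y)=0}|y|=\operatorname{dist}(x,Z),\qquad
\mu_1(x)=\min_{y:\,Df(x)y=f(x)}|y|, \tag{2.1}
$$
with $\mu_1=\infty$ if the linear equations are inconsistent. Were the parameter allowed to enter in other ways, a singular Jacobian could defeat the estimate trivially, as it does for $F(y,x)=f(y)-x$. In (2.1) the root set stays fixed and only the point moves. That is the situation in backward error analysis, and in geometric fitting, where $\mu_1$ is called the Sampson error.

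Two lines of later work are closest to this paper. Rydell, Torres and Larsson [10] compare $\mu$ and $\mu_1$ at points where the Jacobian is large relative to the residual and the higher derivatives. For the normal equations of least squares, Gratton, Jiránek and Titley-Peloquin [3] proved the sharp bounds $1\le\mu/\mu_1\le\sqrt2$, which Hallman [5] extended to multiple right-hand sides. Those results guarantee accuracy at favorable points or for particular equations. The question here is how accurate any equations can be throughout a neighborhood of a singular root.

### 2.2. Distortion

**Definition 2.1** (Distortion). The distortion of $f$ at $0$ is
$$
\kappa=\limsup_{x\to0,\ x\notin Z}\ \max\left\{\frac{\mu(x)}{\mu_1(x)},\frac{\mu_1(x)}{\mu(x)}\right\}.
$$

Asymptotic equality in the sense of [4] is the statement $\kappa=1$. A root $z$ is *regular* if $Df(z)$ is onto, and *singular* otherwise.

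**Hypothesis 2.2.** The lower bounds assume the following.

1. Perturbations are measured in the 2-norm of $\mathbb R^m$.
2. $f$ is a real analytic map from a ball around $0\in\mathbb R^m$ to $\mathbb R^p$, and $f(0)=0$.
3. Every neighborhood of $0$ contains a regular root.

The *corank* is $c=p-\operatorname{rank}Df(0)$.

### 2.3. Bounds for the Distortion

The bounds are collected in **Table 2.1**. The integer $k\ge2$ and nondegeneracy are defined in section 3.1, and $N$ is the order to which $\det(Df\,Df^T)$ vanishes at $0$. The infimum of $\kappa$ over degenerate roots of odd corank $c\ge3$ is not determined here.

**Table 2.1.** *Distortion under hypothesis 2.2.*

| root | bound | where proved |
|---|---|---|
| $c=0$ | $\kappa=1$ | Grcar [4] |
| $c=1$ | $\kappa\ge k\sin\frac{\pi}{2k}\ge\sqrt2$, attained | Theorem 3.3 |
| $c\ge2$, nondegenerate | the same bound, attained | Theorem 3.3 |
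| any $c\ge1$ | $\kappa>1+\epsilon(m,N)$ | Theorem 4.5 |
| $c=2,4,6,\dots$ | $\inf_f\kappa=1$, not attained | Theorems 4.5, 5.5 |

No part of the hypothesis can be discarded. Each of the following maps on $\mathbb R^2$ violates one part and has $Df(0)=0$ and $\kappa=1$.

1. For $f=x_1x_2$ and the 1-norm, $\mu_1=|x_1x_2|/\max\{|x_1|,|x_2|\}=\mu$.
2. The function $f=x_2/\log|x|$ is continuously differentiable near $0$, with $\mu=|x_2|$ and $\mu_1=|x_2|(1+o(1))$.
3. For $f=(x_2^2,\ x_2^2(x_1-\sqrt3x_2))$ and $x_2\ne0$, the linear equations have the single solution $y=\frac12x_2(\sqrt3,1)$. Thus $\mu_1=|x_2|=\mu$.

## 3. First Bound, $\kappa\ge\sqrt2$

It is classical that Newton's step covers only $1/k$ of the distance to a $k$-fold root. In several variables this fact alone does not bound $\kappa$, because other roots may be much nearer than the singular one. A direction must be found that stays away from them.

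### 3.1. Leading Form

Suppose $c\ge1$ and let $K=\ker Df(0)$. Split $f=(f',f'')$ into its components in the range of $Df(0)$ and in the orthogonal complement, so $Df'(0)$ is onto and $Df''(0)=0$. By the implicit function theorem, the roots of $f'$ near $0$ are the points
$$
\varphi(v)=v+O(|v|^2),\qquad v\in K,\qquad \varphi(v)-v\in K^\perp,
$$
where $\varphi$ is analytic. Let $g=f''\circ\varphi$. Its derivative is onto wherever $\varphi(v)$ is a regular root, so $g\not\equiv0$.

**Definition 3.1** (Leading form). Write $g(v)=H(v)+O(|v|^{k+1})$, where $H\ne0$ is a homogeneous polynomial map of degree $k\ge2$. The root $0$ is *nondegenerate* if $DH(v)$ is onto for some $v$, and hence for a dense set of $v$.

Every root of corank one is nondegenerate, since $DH(v)v=kH(v)$.

### 3.2. Distance from a Maximum to the Roots

The next result is theorem 1.1 of Glazyrin, Karasev and Polyanskii [2]. They draw it from the proofs of plank theorems by Ortega-Moreno [9] and Zhao [11]. On the circle it goes back to M. Riesz.

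**Lemma 3.2** (Roots avoid the maximum). *Let a real polynomial of degree $k$ have a nonzero restriction to the unit sphere. Any point where its absolute value on the sphere is greatest lies at angular distance at least $\pi/(2k)$ from its roots on the sphere.*

### 3.3. Proof of the First Bound

**Theorem 3.3** ($\kappa\ge\sqrt2$). *Under hypothesis 2.2, if $c=1$, or if $c\ge2$ and the root is nondegenerate, then*
$$
\limsup_{x\to0,\ x\notin Z}\frac{\mu(x)}{\mu_1(x)}\ \ge\ k\sin\frac{\pi}{2k}\ \ge\ \sqrt2 .
$$
*For every $c\ge1$ and $k\ge2$, some such $f$ has $\kappa=k\sin\frac{\pi}{2k}$.*

*Proof.* (Part 1.) Let $C=H^{-1}(0)$, and let $v_0$ maximize $|H|$ on the unit sphere of $K$. The scalar polynomial $H(v_0)\cdot H(v)$ vanishes on the cone $C$, and its absolute value on the sphere is greatest at $v_0$. By lemma 3.2,
$$
\operatorname{dist}(v_0,C)\ge\sin\frac\pi{2k}. \tag{3.1}
$$

Choose a unit vector $v\notin C$ with $DH(v)$ onto. Put $x_t=\varphi(tv)$ and $g_t=t^{-k}g(t\,\cdot)$. As $t\downarrow0$, $g_t\to H$ in $C^1$ on bounded sets.

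A root nearest to $x_t$ is no farther away than $0$, so it has the form $\varphi(tv_t)$ with $v_t$ bounded and $g_t(v_t)=0$. Every accumulation point of $v_t$ lies in $C$. Therefore
$$
\liminf_{t\downarrow0}\mu(x_t)/t\ge\operatorname{dist}(v,C). \tag{3.2}
$$

Since $DH(v)(v/k)=H(v)$ and $DH(v)$ is onto, the equations $Dg_t(v)h_t=g_t(v)$ have solutions $h_t\to v/k$. The vector $y=tD\varphi(tv)h_t$ satisfies
$$
Df'(x_t)y=0=f'(x_t),\qquad Df''(x_t)y=t^kDg_t(v)h_t=f''(x_t).
$$
Hence $\limsup\mu_1(x_t)/t\le1/k$. Combine this with (3.2), let $v\to v_0$, and use (3.1). The resulting bound increases with $k$ and equals $\sqrt2$ at $k=2$.

(Part 2.) Let $f=\operatorname{Re}(x_1+ix_2)^k$, whose roots form $k$ equally spaced lines. If $\theta\in(0,\pi/(2k)]$ is the angle from $x$ to the nearest line, then
$$
\mu=|x|\sin\theta,\qquad \mu_1=|x|\sin(k\theta)/k .
$$
The ratio increases from $1$ to $k\sin\frac\pi{2k}$, because its logarithmic derivative $\cot\theta-k\cot k\theta$ is positive. For corank $c$, take $c$ copies in separate variables. Both $\mu^2$ and $\mu_1^2$ add over the copies, so $\kappa$ is unchanged. ∎

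## 4. Second Bound, $\kappa>1$

A degenerate leading form does not control $\mu_1$, so the general case needs a different argument. Small distortion makes the root set nearly flat at every small scale. Flatness then transfers a topological property of $f$ from the regular roots to the singular root.

Badger [1, thm. 1.4] proved that a harmonic polynomial is regular wherever its root set is sufficiently flat. The use of rescaled polynomials and compactness below is in the same spirit. For general equations flatness alone is not enough, as $f=x_2^3$ shows.

### 4.1. Rational Distance Functions

**Lemma 4.1** (Polynomial limits). *Let a scalar analytic function $a$ vanish to finite order $n$ at $0$, and let $z_j\to0$ and $t_j\to0^+$. Along a subsequence, positive multiples of $v\mapsto a(z_j+t_jv)$ converge locally uniformly to a nonzero polynomial of degree at most $n$.*

*Proof.* Consider the Taylor polynomial of degree $n$ in $v$. Its largest coefficient has magnitude at least a fixed multiple of $t_j^n$, while the remainder is $O(t_j^{n+1})$ on bounded sets. Divide by that magnitude and extract convergent coefficients. ∎

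Write $d_C$ for the distance to $C$, and $\Pi_V$ for the orthogonal projector onto a subspace $V$. By Blaschke selection, the distance functions of any sequence of closed sets containing $0$ have a subsequence that converges locally uniformly to the distance function of such a set.

**Lemma 4.2** (Nearly rational distances). *For each $m$ and $N$ there is an $\epsilon=\epsilon(m,N)\in(0,\frac12)$ with the following property. Let $C\subseteq\mathbb R^m$ be closed with $0\in C$. Let $A$ and $B$ be nonnegative polynomials with $B\ne0$, $\deg B\le N$, and*
$$
(1+\epsilon)^{-2}B\,d_C^2\le A\le(1+\epsilon)^2B\,d_C^2\quad\text{on }\mathbb R^m. \tag{4.1}
$$
*Then some subspace $V$ has $\big|\,d_C(v)-|\Pi_Vv|\,\big|<\frac1{20}$ for all $|v|\le2$.*

*Proof.* Otherwise there are counterexamples with $\epsilon\to0$. Scale them so that the largest coefficient of $B$ has magnitude $1$. Since $0\le A\le4B|v|^2$, the polynomials $A$ have degree at most $N+2$ and bounded coefficients. A subsequence has a limit with $B\ne0$ and $Bd_C^2=A$. It suffices to show that the limiting $C$ is a subspace, for then $V=C^\perp$ contradicts the choice of the counterexamples.

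Take $v\notin C$ with $B(v)\ne0$, and let $z\in C$ be nearest to $v$. For $0\le\tau\le1$,
$$
d_C(z+\tau(v-z))^2=\tau^2|v-z|^2. \tag{4.2}
$$
Thus $A=B\tau^2|v-z|^2$ on this segment, and as a polynomial identity it holds on the whole line. The restriction of $B$ to the line is nonzero, so (4.2) holds for all real $\tau$.

Consequently $C$ misses every open ball with center $z+\tau(v-z)$ and radius $|\tau|\,|v-z|$. These balls fill the complement of the hyperplane through $z$ orthogonal to $v-z$. That hyperplane therefore contains $C$, including $0$, so $v-z\perp\operatorname{span}C$. Hence $d_C(v)=d_{\operatorname{span}C}(v)$. This equality is trivial for $v\in C$. It now holds on the dense set where $B\neq0$, so $C=\operatorname{span}C$. ∎

### 4.2. Uniformly Flat Root Sets

For a root $z$, a radius $t>0$ and a subspace $V$, call the triple $(z,t,V)$ *flat* if
$$
\big|\,\mu(z+v)-|\Pi_Vv|\,\big|\le t/20\qquad\text{for }|v|\le2t .
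$$
Call a flat triple *essential* if $\dim V=p$ and the map $v\mapsto f(z+tv)$, from the unit sphere of $V$ to $\mathbb R^p\setminus\{0\}$, is not homotopic to a constant.

**Lemma 4.3** (Flatness at all small scales). *Assume hypothesis 2.2, let $\det(Df\,Df^T)$ vanish to order at most $N$ at $0$, and suppose $\kappa\le1+\epsilon(m,N)$.*

1. *If $z_j\in Z$, $z_j\to0$ and $t_j\to0^+$, then a single $V$ makes $(z_j,t_j,V)$ flat for infinitely many $j$.*
2. *There is a $\rho>0$ such that every root $z$ with $|z|\le\rho$ and every $t\in(0,\rho]$ belong to some flat triple.*

*Proof.* With $J=Df$, put $a=f^T\operatorname{adj}(JJ^T)f$ and $b=\det(JJ^T)$. These functions are analytic and nonnegative, and neither vanishes identically near a regular root. Moreover $\mu_1^2=a/b$ wherever $b\ne0$.

Pass to a subsequence along which $\mu(z_j+t_jv)/t_j\to d_C(v)$, and along which the normalized functions of lemma 4.1 converge, $a_j\to A_0$ and $b_j\to B$. For some constants $\gamma_j>0$,
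$$
\mu_1(z_j+t_jv)^2/t_j^2=\gamma_j\,a_j(v)/b_j(v).
$$
If $A_0(v)B(v)\ne0$, then $z_j+t_jv$ is eventually not a root. By definition 2.1 the left side is bounded, with accumulation points between $\kappa^{-2}d_C(v)^2$ and $\kappa^2d_C(v)^2$. Thus $\gamma_j$ has a finite accumulation point $\gamma$, and $A=\gamma A_0$ satisfies (4.1) on a dense set, hence everywhere. Lemma 4.2 and locally uniform convergence give part 1. Part 2 follows from part 1 by contradiction. ∎

**Lemma 4.4** (Neighboring triples). *Let $(z,t,V)$ and $(z',t',V')$ be flat, with $t/2\le t'\le t$ and $|z-z'|\le t/20$. If either is essential, then both are.*

*Proof.* Apply flatness to vectors of length $t$ and use the 1-Lipschitz continuity of $\mu$. This gives $\big|\,|\Pi_Vv|-|\Pi_{V'}v|\,\big|\le\frac3{20}$ for all unit $v$. So $\Pi_{V'}$ is one-to-one on $V$, and $\Pi_V$ is one-to-one on $V'$. The dimensions agree, and $v\mapsto v'=\Pi_{V'}v/|\Pi_{V'}v|$ is a homeomorphism between the unit spheres with $v\cdot v'\ge\frac{17}{20}$.

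Every point $z+y$ on the segment from $z+tv$ to $z'+t'v'$ has $|y|\le2t$ and
$$
|\Pi_Vy|\ge y\cdot v\ge\tfrac{17}{40}t-\tfrac1{20}t>\tfrac1{20}t .
$$
By flatness it is not a root. These segments give a homotopy between the two maps. ∎

### 4.3. Proof of the Second Bound

**Theorem 4.5** ($\kappa>1$). *Under hypothesis 2.2, if $c\ge1$ and $\det(Df\,Df^T)$ vanishes to order at most $N$ at $0$, then $\kappa>1+\epsilon(m,N)$. In particular, under hypothesis 2.2, $\mu$ and $\mu_1$ are asymptotically equal at $0$ if and only if $Df(0)$ is onto.*

*Proof.* Suppose $\kappa\le1+\epsilon(m,N)$, and take $\rho$ from lemma 4.3, small enough that $f$ is defined for $|x|\le3\rho$. Let $t_j=2^{-j}\rho$.

(Step 1.) Choose a regular root $z$ with $|z|\le\rho/20$, and let $V_z=(\ker Df(z))^\perp$. For large $j$ the triple $(z,t_j,V_z)$ is flat by the implicit function theorem. It is essential because $f(z+t_jv)/t_j$ converges on $V_z$ to an invertible linear map.

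Now apply lemma 4.4 repeatedly: double the radius until it is $\rho$, move the center from $z$ to $0$, and then halve the radius. It follows that every flat triple $(0,t_j,V)$ is essential. By lemma 4.3, one subspace $V$ makes $(0,t_j,V)$ flat and essential for infinitely many $j$.

(Step 2.) Let $n$ be a unit vector orthogonal to the range of $Df(0)$. The complement in $\mathbb R^p$ of the closed ray through $n$ is contractible, so an essential map meets the open ray. Hence $0$ is in the closure of the semianalytic set
$$
\{x\in V:\ f(x)\text{ is a positive multiple of }n\}.
$$
The curve selection lemma [8] says that a point in the closure of a semianalytic set is reached by an analytic arc in the set. So there is an analytic $\gamma$ in $V$ with $\gamma(0)=0$ and $f(\gamma(\tau))=\phi(\tau)n$, where $\phi(\tau)>0$ for small $\tau>0$.

The choice of $n$ gives $\phi=n\cdot f(\gamma)=O(|\gamma|^2)$. Thus $\phi$ vanishes at $0$ to at least twice the order of $\gamma$. The vector $y=\gamma'\phi/\phi'$ satisfies $Df(\gamma)y=f(\gamma)$, and $|y|/|\gamma|$ tends to the order of $\gamma$ divided by the order of $\phi$. Therefore
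$$
\mu_1(\gamma(\tau))\le\big(\tfrac12+o(1)\big)\,|\gamma(\tau)| .
$$
However, $\mu(\gamma)\ge\frac{19}{20}|\gamma|$ whenever $|\gamma|$ is one of the radii found in step 1. So $\kappa\ge\frac{19}{10}$, a contradiction.

The last assertion follows because the order of vanishing is finite by part 3 of the hypothesis, and because [4] covers $c=0$. ∎

For polynomial equations of degree at most $D$ one may take $N=2p(D-1)$.

## 5. Third Bound, $\kappa\le1+\epsilon$

This section shows that the gap in theorem 4.5 cannot be independent of $N$, and that nondegeneracy cannot be omitted from theorem 3.3. The equations are two homogeneous polynomials of unequal degrees on $\mathbb C^2=\mathbb R^4$, whose roots lie close to the two complex coordinate axes. A model for the neighborhood of an axis is described in section 5.1 and solved in section 5.2. Two solutions are joined in section 5.3.

The notation $O(\eta)$ always has an absolute constant.

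### 5.1. A Model with Exponential Factors

A homogeneous polynomial of degree $k$ grows like $e^t$ in the variable $t=k\log|x|$. This suggests the equations
$$
e^tq(u)=0,\qquad e^{\lambda t}s(u)=0,\qquad (t,u)\in\mathbb R\times\mathbb R^2,\quad\lambda\ge1 .
$$
Identify $\mathbb R^2$ with $\mathbb C$. The linearized estimate $\ell(u)$ is the least norm of a vector $(h_0,h)\in\mathbb R\times\mathbb R^2$ with
$$
qh_0+\nabla q\cdot h=q,\qquad \lambda sh_0+\nabla s\cdot h=s . \tag{5.1}
$$

If $\lambda>1$ and $qs\ne0$, write $|q|=e^{U+G}$ and $|s|=e^{\lambda U+G}$. Then (5.1) becomes $h_0=-\nabla U\cdot h$ and $\nabla G\cdot h=1$. So
$$
\ell=\Lambda(\nabla U,\nabla G),\qquad \Lambda(a,b)=\min_{h:\,b\cdot h=1}\big(|h|^2+(a\cdot h)^2\big)^{1/2}. \tag{5.2}
$$
In any dimension, $\Lambda$ is smooth for $b\ne0$ and homogeneous of degree $-1$ in $b$. It equals $(1+|a|^2)^{1/2}/|b|$ when $a$ is a multiple of $b$.

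**Definition 5.1** (Admissible pair). Smooth functions $q,s$ on $\mathbb R^2$ are *admissible for $\lambda$* if:

1. Their common roots are $1$ and $-1$.
2. At some point $u_*$, $q\ne0$, $\nabla q=0$, $s=0$, $\nabla s=0$, and the Hessian of $s$ is nonsingular.
3. The coefficient matrix of (5.1) has rank $2$ at every $u\ne u_*$.

The true distance in the model is $d(u)=\min\{|u-1|,|u+1|\}$. Ratios such as $\ell/d$ are given the value $1$ at the roots.

**Lemma 5.2** (Uniform stability). *Let $(q,s)$ be admissible for $\lambda$, and let $\Delta$ be a closed disk with $\pm1$ and $u_*$ in its interior. Suppose that $\lambda_j\to\lambda$, that $(q_j,s_j)\to(q,s)$ in $C^2(\Delta)$, and that $s_j$ and $\nabla s_j$ vanish at points $u_j\to u_*$. Let $c_j$ be functions converging uniformly to $1$, and define $\ell_j$ from (5.1) using $\lambda_j,q_j,s_j$ and $c_j\nabla$.*

*Then for large $j$ the pair $(q_j,s_j)$ has exactly two common roots in $\Delta$, which tend to $\pm1$, and its coefficient matrix has rank $2$ on $\Delta\setminus\{u_j\}$. If $d_j$ is the distance to these roots, then $\ell_j/d_j\to\ell/d$ uniformly on $\Delta$.*

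*Proof.* At $\pm1$ the coefficient matrix is $[\,0\ \ J\,]$, so $J=D(q,s)$ is invertible there. The inverse function theorem and compactness give the assertion about roots. For the rest, by compactness it suffices to check the rank and the limit of the ratio along arbitrary sequences $v_j\to v$ in $\Delta$.

(Case 1.) If $v\notin\{\pm1,u_*\}$, use the continuity of the pseudoinverse at matrices of full rank.

(Case 2.) If $v=\pm1$, let $a_j$ be the nearby root. The matrix tends to $[\,0\ \ J\,]$, and the right side is $J(v_j-a_j)+o(|v_j-a_j|)$. So $\ell_j(v_j)/d_j(v_j)\to1$.

(Case 3.) If $v=u_*$ and $v_j\ne u_j$, then $|\nabla s_j(v_j)|$ is at least a fixed multiple of $|v_j-u_j|$, while $s_j(v_j)=O(|v_j-u_j|^2)$. Divide the equations by $q_j$ and by $c_j|\nabla s_j|$, respectively. They become
$$
h_0+o(1)\cdot h=1,\qquad o(1)\,h_0+n_j\cdot h=o(1),\qquad|n_j|=1 .
$$
The rank is $2$ and the least norm tends to $1=\ell(u_*)$. If $v_j=u_j$, the second equation is void and the limit is the same. ∎

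### 5.2. Nearly Exact Solutions of the Model

**Lemma 5.3** (Smoothed distance). *For $0<\eta<1$ there is a function $\nu$ with $|\nu-d|\le\eta d$ that is smooth away from $\pm1$ and has these properties.*

1. *Its only critical point is $0$, where the Hessian is nonsingular.*
2. *Where $0<d<1$, it has positive derivative in the direction away from the nearer of $\pm1$.*
3. *It equals $|u|$ for large $|u|$.*

*Proof.* Let $\nu_0=\big(\frac12|u-1|^{-a}+\frac12|u+1|^{-a}\big)^{-1/a}$, with $a$ so large that $d\le\nu_0\le2^{1/a}d\le(1+\eta)d$. Its gradient is a positive multiple of
$$
|u-1|^{-a-2}(u-1)+|u+1|^{-a-2}(u+1).
$$
The terms cancel only at $0$, and the term for the nearer point is the longer. Near $0$,
$$
\nu_0^{-a}=1+\tfrac12a(a+1)u_1^2-\tfrac12au_2^2+O(|u|^3).
$$
This gives properties 1 and 2. At infinity $\nu_0=|u|+O(1)$ and $\nabla\nu_0=u/|u|+O(1/|u|)$. Interpolate between $\nu_0$ and $|u|$ with a cutoff on an annulus $R\le|u|\le2R$. The radial derivative there is $1+O(1/R)$, so for large $R$ no critical point is created and the bound on $|\nu-d|$ is kept. ∎

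**Lemma 5.4** (Two nearly exact pairs). *For every small $\eta>0$ there are an odd integer $L\ge3$ and two pairs $(q_\pm,s_\pm)$, admissible for $\lambda=1+2/L$, such that $\ell/d=1+O(\eta)$ on the whole plane and*
$$
q_\pm-|u|^{L\pm1},\qquad s_\pm-|u|^{L+2\pm1}
$$
*are real trigonometric polynomials.*

*Proof.* The three steps treat the vicinity of the roots, the exterior, and the trigonometric form.

(Step 1.) Begin with $\lambda=1$ and $q+is=e^{W+i\Theta}$. Away from the roots, (5.1) is equivalent to
$$
h_0+\nabla W\cdot h=1,\qquad\nabla\Theta\cdot h=0 . \tag{5.3}
$$

Choose a smooth function $\omega(d)$ that equals $1$ near $0$, vanishes for $d\ge1-4\eta$, and satisfies $|\omega^2+d^2-1|\le9\eta$ for $d\le1-4\eta$. Let $W$ be a function of $d$ with derivative $\omega(d)/d$.

Next choose a smooth $\beta:\mathbb R^2\setminus\{\pm1\}\to\mathbb R/2\pi\mathbb Z$ with
$$
\beta=\begin{cases}\arg(u-1),&|u-1|\le1-\eta,\\ -\arg(u+1),&|u+1|\le1-\eta,\\ 0,&d\ge1+\eta.\end{cases}
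$$
It exists because, near each of these three disjoint closed sets, the prescribed function differs from $\arg\frac{u-1}{u+1}$ by a smooth real-valued function, which can be cut off. Let $\theta(\nu)$ be smooth, with $\theta=0$ for $\nu\le1-3\eta$ and $\theta'=1$ for $\nu\ge1-2\eta$. Put
$$
\Theta=\beta+T\,\theta(\nu)+\text{const}.
$$

Where $0<d\le1-\eta$, the gradients of $\beta$ and $\nu$ are independent by lemma 5.3, so $\nabla\Theta\ne0$. Where $d\ge1-\eta$,
$$
\nabla\Theta/T=\nabla\nu+\nabla\beta/T,
$$
and there $\nabla\beta$ has compact support. Thus for large $T$ the function $\Theta$ has exactly one critical point $u_*$. It is close to $0$ and has a nonsingular Hessian. Choose the constant so that $\Theta(u_*)=0$.

For use in step 2, fix $R_0\ge2$ such that $\nu=|u|$ wherever $\nu\ge R_0$, and take $T$ large enough that also
$$
T\eta>2\pi,\qquad T|\nabla\nu|\ge1/\eta\quad\text{for }1+3\eta\le\nu\le R_0 . \tag{5.4}
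$$

Near $1$ and $-1$, the function $q+is$ is a nonzero constant times $u-1$ and $\overline{u+1}$, respectively. Near $u_*$, $W$ is constant. So $(q,s)$ is smooth and admissible for $\lambda=1$.

If $d\le1-4\eta$, then $\nabla\Theta=\nabla\beta$ is orthogonal to $\nabla W$, and (5.3) gives
$$
(d/\ell)^2=d^2(1+|\nabla W|^2)=d^2+\omega^2=1+O(\eta).
$$
If $d\ge1-4\eta$, then $\nabla W=0$ and $\ell=1$. Therefore
$$
\ell/d=1+O(\eta)\qquad\text{where }\nu\le1+5\eta . \tag{5.5}
$$
By lemma 5.2, both (5.5) and the rank condition persist on this set for the same pair with $\lambda=1+2/L$, once $L$ is large. Fix such an odd $L\ge1/\eta$.

(Step 2.) For $\nu\ge1+3\eta$, $W$ is constant and $\Theta=T\nu+\text{const}$. By (5.4) there are values $\nu_\pm\in(1+3\eta,1+4\eta)$ at which $\Theta=\mp\pi/4$. Near these values the functions in (5.2) depend only on $\nu$:
$$
U=\tfrac L2\log|\tan\Theta|,\qquad G=\log|q|-U .
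$$
At $\nu_\pm$ their derivatives are $U'=\mp LT$ and $G'=\pm(L+1)T$. Hence, close to $\nu_\pm$,
$$
G'=\pm\,\chi(\nu)\,\frac{(1+U'^2)^{1/2}}{\nu},\qquad\chi=1+O(\eta). \tag{5.6}
$$

For each sign, keep $(q,s)$ for $\nu\le\nu_\pm$ and redefine it beyond as follows. Continue $U'$ smoothly so that $|U'|\ge T$ up to $R_0$, and $U'=L/\nu$ for large $\nu$. Continue $\chi=1+O(\eta)$ smoothly so that $\chi=(1+U'^2)^{-1/2}$ for large $\nu$. Define $G$ by (5.6), and keep the signs of $q$ and $s$.

In the redefined region $qs\ne0$ and $\nabla G\ne0$, so the pair is admissible. By (5.2),
$$
\frac{\ell^2}{\nu^2}=\frac1{\chi^2}\cdot\frac{|\nabla\nu|^{-2}+U'^2}{1+U'^2}=1+O(\eta).
$$
The last estimate uses (5.4) for $\nu\le R_0$, and $|\nabla\nu|=1$ for $\nu\ge R_0$. Thus $\ell/d=1+O(\eta)$ everywhere.

For large $|u|$, $U'=L/|u|$ and $G'=\pm1/|u|$. Constant factors in $q$ and $s$ do not affect $\ell$, so it may be assumed that
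$$
q=|u|^{L\pm1}+\psi_1,\qquad s=|u|^{L+2\pm1}+\psi_2, \tag{5.7}
$$
where $\psi_1,\psi_2$ are smooth and compactly supported.

(Step 3.) Let the functions $\psi_i$ in (5.7) be replaced by any whose $C^1$ norms on the plane are larger by at most $1$. All the exponents are at least $2$. So as $|u|\to\infty$, uniformly over the replacements, $q$ and $s$ become positive and
$$
\nabla U\to0,\qquad|u|\,\nabla G\mp u/|u|\to0 .
$$
By (5.2) there is a radius $R_1$ beyond which every replacement has rank $2$ and $|\ell/d-1|\le\eta$. Enlarge $R_1$ so that the open disk contains $\pm1$, $u_*$ and the supports of the $\psi_i$.

Periodize the $\psi_i$ with period $4R_1$ in each variable, and approximate them in $C^2$ by trigonometric polynomials. The approximations can be given the same values and gradients at $\pm1$ and $u_*$, by adding small multiples of finitely many fixed trigonometric polynomials. Lemma 5.2 on the disk $|u|\le R_1$ shows that a sufficiently close approximation is admissible and has $\ell/d=1+O(\eta)$. ∎

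### 5.3. Proof of the Third Bound

**Theorem 5.5** ($\kappa\le1+\epsilon$). *For every $\epsilon>0$ there is a pair $f=(P,Q)$ of real homogeneous polynomials on $\mathbb R^4$ with these properties. The roots form four planes through $0$, every nonzero root is regular, $Df(0)=0$, and*
$$
(1+\epsilon)^{-1}\mu(x)\le\mu_1(x)\le(1+\epsilon)\,\mu(x)\qquad\text{for all }x\in\mathbb R^4 .
$$
*Consequently, among maps that satisfy hypothesis 2.2 and have a given even corank $c\ge2$, the infimum of $\kappa$ is $1$ and is not attained.*

*Proof.* Take $L$, $\lambda$ and $(q_\pm,s_\pm)$ from lemma 5.4. Write $x=(z,w)\in\mathbb C^2$, with $|z|=r\sin\alpha$ and $|w|=r\cos\alpha$ for $0\le\alpha\le\pi/2$. Choose $M$ so that $M\ge10|\xi|$ for every frequency $\xi\in\mathbb R^2$ in the four trigonometric polynomials, and let
$$
S=r^4+M^2|z|^2|w|^2,\qquad U_0(\alpha)=\tfrac15\log(S/r^4).
$$
Let $k=10n$, where $n$ is a large multiple of $L$ to be chosen last.

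(Step 1.) The polynomials are assembled from two kinds of factor. The first kind imitates the trigonometric polynomials. Put
$$
X_\xi(z,w)=\left(\frac{|w|^4+10\,i\,|w|^2\ \xi\cdot(z\bar w)}{S}\right)^{n},
$$
where the dot is the inner product of $\mathbb R^2$. The fraction has modulus at most $1$, because the squared modulus of its numerator is at most $|w|^4(|w|^4+M^2|z|^2|w|^2)\le S^2$. Thus on the unit sphere
$$
|X_\xi|\le1,\qquad DX_\xi=O(k),\qquad D^2X_\xi=O(k^2). \tag{5.8}
$$
In the coordinate $u=kz/w$,
$$
X_\xi=\left(\frac{1+i\,\xi\cdot u/n}{(1+|u|^2/k^2)^2+M^2|u|^2/k^2}\right)^n\longrightarrow e^{i\xi\cdot u}
$$
in $C^2$ on bounded sets. For each of the four functions $\psi=|u|^j+\sum c_\xi e^{i\xi\cdot u}$ of lemma 5.4, define the real function
$$
\hat\psi(z,w)=(k|z|/r)^j+\sum c_\xi X_\xi(z,w).
$$
Then $\hat\psi\to\psi$ in the same sense. In particular, $\hat s_\pm$ has a critical point tending to the point $u_*$ of $s_\pm$. Add to $\hat s_\pm$ the constant, which tends to $0$, that makes it vanish there.

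The second kind of factor corrects the estimate between the axes. With $\sigma=\sin^2\alpha$, let
$$
\Gamma(\sigma)=\max\{\sin\alpha,\cos\alpha\}\,\big(1+U_0'(\alpha)^2\big)^{1/2}.
$$
This function is continuous, is at least $1/\sqrt2$, and equals $1$ at both ends of $[0,1]$. So some continuous $\phi$ makes $1+2\sigma(1-\sigma)\phi$ differ from $\Gamma$ by at most $\eta/2$. Approximating $\exp\int\phi$ in $C^1$ gives a polynomial $E$, positive on $[0,1]$, with
$$
\big|\,1+2\sigma(1-\sigma)E'(\sigma)/E(\sigma)-\Gamma(\sigma)\,\big|\le\eta .
$$
For $G_0(\alpha)=\log\tan\alpha+\log E(\sin^2\alpha)$ and $\varrho=\min\{\sin\alpha,\cos\alpha\}$, this says
$$
\varrho\,G_0'=(1+O(\eta))\,(1+U_0'^2)^{1/2}. \tag{5.9}
$$

Now define
$$
\begin{aligned}
P&=(r^2S^2)^{n}\;E(\sigma)\;\hat q_+(z,w)\;\hat q_-(w,z),\\
Q&=(r^2S^2)^{\lambda n}\,E(\sigma)\;\hat s_+(z,w)\;\hat s_-(w,z).
\end{aligned}
$$
The exponents $j$ are even, and $\lambda n$ is an integer. The last three factors have a common denominator equal to $S^{2n}$ times a fixed power of $r^2$. So for large $n$, $P$ and $Q$ are homogeneous polynomials of degrees $k$ and $\lambda k$.

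Both $\mu$ and $\mu_1$ are homogeneous of degree one. Given $R$, divide the unit sphere into the caps $|kz/w|\le R$ and $|kw/z|\le R$ and the band between them.

(Step 2.) Fix any large $R$ and consider the first cap. Put $t=k\log r$ and $u=kz/w$. The functions $(S/r^4)^{2n}$, $(S/r^4)^{2\lambda n}$ and $E(\sigma)/E(0)$ tend to $1$ in $C^2(|u|\le R)$. By (5.8), so do $\hat q_-(w,z)$ and $\hat s_-(w,z)$ after division by the appropriate $k^j$. Up to constant factors, therefore,
$$
P=e^tq_n(u),\qquad Q=e^{\lambda t}s_n(u),\qquad(q_n,s_n)\to(q_+,s_+)\text{ in }C^2 .
$$
Moreover $s_n$ and $\nabla s_n$ vanish at a point tending to $u_*$.

The map $x\mapsto(t,u)$ is the Hopf map in these coordinates. It is a Riemannian submersion onto the metric
$$
(r/k)^2\big(dt^2+|du|^2/c_n^2\big),\qquad c_n=1+|u|^2/k^2 .
$$
Hence $\mu_1=(r/k)\,\ell_n$ in the notation of lemma 5.2. That lemma finds exactly two roots $u=a$, which tend to $\pm1$. They are the real planes $kz=aw$, and their nonzero points are regular. The distance from $x$ to such a plane is
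$$
\frac rk\cdot\frac{|u-a|}{(1+|u|^2/k^2)^{1/2}(1+|a|^2/k^2)^{1/2}} .
$$
The second cap is treated in the same way with $(q_-,s_-)$. Step 3 shows there are no roots in the band. Thus $\mu=(r/k)\,d_n\,(1+o(1))$, and by lemma 5.2,
$$
\mu_1/\mu=1+O(\eta)+o(1)\quad\text{on both caps as }n\to\infty. \tag{5.10}
$$

(Step 3.) In the band $k\varrho\ge R/2$. Apart from $O(\eta)$, the constants in this step may depend on $L$, $M$, $E$ and the pairs of lemma 5.4, but they do not depend on $R$ or $n$.

Because $j\ge2$, (5.8) shows that each hatted factor equals $(k\sin\alpha)^j$ or $(k\cos\alpha)^j$ times a function $1+\zeta$ with
$$
\zeta=O\big((k\varrho)^{-2}\big),\qquad\nabla\zeta=O\big(k^{-1}\varrho^{-2}\big).
$$
So $P$ and $Q$ are positive in the band when $R$ is large. Write $P=r^ke^{kU+G}$ and $Q=r^{\lambda k}e^{\lambda kU+G}$, where $U$ and $G$ are functions on the sphere. Since $\lambda-1=2/L$, the exponents in lemma 5.4 give
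$$
kU=kU_0+L\log(k^2\sin\alpha\cos\alpha)+\zeta_1,\qquad G=G_0+\zeta_2,
$$
where $\nabla\zeta_i=O(k^{-1}\varrho^{-2})$. Consequently
$$
\nabla U=\nabla U_0+O(1/R),\qquad\varrho\nabla G=\varrho\nabla G_0+O(1/R).
$$

Resolve a perturbation into radial and tangential parts. The elimination that led to (5.2) gives $\mu_1=\Lambda(\nabla U,\nabla G)$ at $r=1$. The gradients of $U_0$ and $G_0$ are multiples of the unit vector $\nabla\alpha$. By (5.9), the pair $(\nabla U_0,\varrho\nabla G_0)$ stays in a compact set on which $\Lambda$ is smooth. Therefore
$$
\frac{\mu_1}{\varrho}=\Lambda(\nabla U,\varrho\nabla G)=\frac{(1+U_0'^2)^{1/2}}{\varrho\,G_0'}+O(1/R)=1+O(\eta)+O(1/R).
$$
Two of the root planes lie within angle $2/k$ of each coordinate axis, and $\varrho$ is the distance to the axes. So $|\mu-\varrho|\le2/k$, and
$$
\mu_1/\mu=1+O(\eta)+O(1/R)\quad\text{in the band}. \tag{5.11}
$$

Choose first $\eta$, then $R$, and then $n$. Equations (5.10) and (5.11) give the asserted bounds. For even corank $c$, take $c/2$ copies in separate variables. The infimum is not attained by theorem 4.5. ∎

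## 6. Summary in Matrix Notation and for Least Squares

Let $\mathbf J(x)$ be the $p\times m$ Jacobian matrix of $f$. Whenever the linearized equations are consistent, $\mu_1(x)=\|\mathbf J(x)^+f(x)\|_2$ is the length of the Gauss–Newton step. Under hypothesis 2.2:

1. This length is asymptotically equal to the distance to the roots only if $\mathbf J(0)$ has full row rank (theorem 4.5).
2. If $\mathbf J(0)$ has rank $p-1$, the smallest possible distortion is $\sqrt2$ (theorem 3.3).
3. If $\mathbf J(0)$ has rank $p-2$, the distortion can be arbitrarily close to $1$ (theorem 5.5). For polynomial equations in a fixed number of variables, approaching $1$ requires unbounded degree (theorem 4.5).

The bound $\sqrt2$ is attained in numerical linear algebra. For $f(A,r)=A^Tr$ with the Frobenius norm, where $r$ is a suitably scaled residual, $\mu$ is the optimal backward error of least squares. The linearization
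$$
\mu_1=\big\|(A^TA+\|r\|_2^2I)^{-1/2}A^Tr\big\|_2
$$
is the estimate of Karlson and Waldén [7]; see [6, secs. 1–2]. The root $(0,0)$ is nondegenerate with $k=2$, and it is a limit of the regular roots $(0,r)$. So the factor $\sqrt2$ found in [3] is the smallest that any nondegenerate singular root permits under hypothesis 2.2. In particular, it cannot be reduced by multiplying the normal equations by an analytic matrix that is invertible at that root.

## Appendix A. Nomenclature and Notation

1. The **2-norm** of a vector and the modulus of a complex number are both written $|\cdot|$.
2. The **order of vanishing** of an analytic function is the lowest degree present in its Taylor series.
3. The **adjugate** and **pseudoinverse** of a matrix $A$ are $\operatorname{adj}A$ and $A^+$.
4. A set is **semianalytic** if it is locally a finite union of sets defined by finitely many analytic equations and inequalities.
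5. A **trigonometric polynomial** on $\mathbb R^2$ is a finite sum $\sum c_\xi e^{i\xi\cdot u}$ with real frequencies $\xi$.
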